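\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Bil}{\mathcal{B}}

\title[Short proofs for $p$-Stokes coefficient identification]{Coefficient identification for the regularized $p$-Stokes equations from a single error estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The rheology and the basal friction of an ice sheet have to be inferred from surface velocities. For the $p$-Stokes equations with an added diffusion term, Schmidt showed that the Tikhonov functional of this problem has a minimizer. He also showed that the coefficient-to-state operator is Gâteaux differentiable if the power law is smoothed at the origin. We derive each theorem by one substitution in an elementary error estimate, followed by dominated convergence. The diffusion term is still needed. Existence of a minimizer and, for the smoothed law, differentiability in all bounded directions follow for every $p\in(1,2)$ in two and three dimensions. For the smoothed law, we also obtain the adjoint formula for the derivative of the cost function.

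\subsection*{Keywords}
$p$-Stokes equations, parameter identification, Gâteaux differentiability, error estimate, glaciology

\section{Introduction}
Models of glacier flow contain two coefficients that can hardly be measured: the rheology of the ice and the friction at the bedrock. Both are fitted to observed surface velocities by gradient-based methods; see \cite{Petra} and \cite{Martin} for numerical studies. To justify this procedure, one has to know that a best fit exists and that the velocity can be differentiated with respect to the coefficients.

Schmidt proved both facts for the $p$-Stokes equations with an added diffusion $\mu_0>0$, see \cite[Theorems 3.5 and 4.7]{Schmidt}. Differentiability needs a smoothing parameter $\delta>0$ in the power law, and his proofs use $p<5/3$ in three dimensions. We give short proofs of both theorems under the same assumptions on $\mu_0$ and $\delta$. They work for all $p\in(1,2)$. A restriction on $p$ enters only when the directions of differentiation are measured in the $H^1$-norm.

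The proofs in \cite{Schmidt} follow work on distributed control by Casas and Fernández \cite{Casas}, Slawig \cite{Slawig}, and Arada \cite{Arada}, and they rest on weak limits of velocities. For existence, the weak limit of the nonlinear stress is identified by Minty's trick. For differentiability, a Lipschitz estimate gives a weak limit of the difference quotients, and this limit is shown to solve the linearized equation. Strong convergence is then recovered from the mean value theorem, Cholesky factorizations, and convergence of norms.

We need none of these steps. Suppose that a velocity and a stress satisfy the balance of forces, which is a linear equation. Then the distance of this velocity from the solution is bounded by the $L^2$-norm of the defect in the material law. We insert the state of the limit coefficient to get existence, and the expected first-order expansion to get differentiability. In neither case does the defect contain the perturbed solution, so it tends to zero by dominated convergence.

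Both ideas have predecessors. Bounding an error by the defect in the material law is classical in a posteriori error analysis, see \cite{Prager} and \cite{Ladeveze}. The closest work for differentiability is that of Wachsmuth \cite[Theorem 12]{Wachsmuth} on strongly monotone generalized equations. He solves the linearized problem first and builds an approximate solution from it, and so do we. His proof uses resolvents and a contraction argument. To apply his theorem here, one would also have to show that the $p$-Stokes operator is Lipschitz continuous and directionally differentiable jointly in state and coefficient; compare \cite{SchmidtNewton} for fixed coefficients. We do not invoke his theorem, and the only derivative of the nonlinearity that we use is the finite-dimensional one. Our estimate also holds for $\delta=0$, where the power law is not Lipschitz continuous, so it covers the whole existence theorem as well. Apart from basic facts on Lebesgue and Sobolev spaces, we quote only the theorems of Browder--Minty and Lax--Milgram, to solve equations with fixed coefficients.

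Section \ref{sec:pstokes} contains the equations and the error estimate. We prove existence of a minimizer in Section \ref{sec:existence} and differentiability in Section \ref{sec:gateaux}. Section \ref{sec:adjoint} treats the adjoint equation, and Section \ref{sec:conclusion} concludes.

\section{The $p$-Stokes equations}\label{sec:pstokes}
Let $\Omega\subseteq\R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain with outer normal $n$. Its boundary consists of a frozen part $\Gamma_d$ with $|\Gamma_d|>0$, a free surface $\Gamma_a$, and a sliding part $\Gamma_b$. We take $\Gamma_b$ relatively open, so that $H^1(\Gamma_b)$ is defined. By Poincaré's inequality,
\[
V_2:=\{v\in H^1(\Omega)^N;\ v|_{\Gamma_d}=0,\ (v\cdot n)|_{\Gamma_b}=0,\ \operatorname{div}v=0\}
\]
is a Hilbert space with norm $\|v\|_{V_2}:=\|\nabla v\|_{L^2(\Omega)}$. We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$-products on $\Omega$ and on $\Gamma\subseteq\partial\Omega$, and we omit the trace operator. Throughout,
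\[
1<s\le p<2,\qquad \mu_0>0,\qquad \delta\ge0,\qquad \rho g\in L^2(\Omega)^N.
\]
For matrices and vectors alike, $\xi:\zeta$ and $|\xi|$ denote the Euclidean product and norm. For $r\in(1,2)$, we set
\[
S^r(\xi):=(|\xi|^2+\delta^2)^{(r-2)/2}\xi,\qquad S^r(0):=0.
\]
Let $Dv$ be the symmetric part of $\nabla v$. Given a rheology $B$ and a friction coefficient $\tau$, the regularized $p$-Stokes equations ask for $v\in V_2$ with
\begin{equation}\label{eq:long}
\mu_0(\nabla v,\nabla\phi)+(BS^p(Dv),\nabla\phi)+(\tau S^s(v),\phi)_{\Gamma_b}=-(\rho g,\phi)\quad\text{for all }\phi\in V_2.
\end{equation}

\begin{lemma}\label{lem:S}
The function $S^r$ is continuous and monotone, and $|S^r(\xi)|\le|\xi|^{r-1}$. For $\delta>0$, it is smooth, and $(S^r)'(\xi)$ is symmetric with eigenvalues in $[0,\delta^{r-2}]$.
\end{lemma}
\begin{proof}
The bound holds because $r<2$, and it gives continuity at $0$. Put $a:=(|\xi|^2+\delta^2)^{1/2}$. Then $S^r$ is the gradient of the convex function $\xi\mapsto a^r/r$, so it is monotone. For $\delta>0$, the Hessian of this function is symmetric and positive semidefinite, and
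\[
(S^r)'(\xi)\zeta:\zeta=a^{r-2}|\zeta|^2-(2-r)a^{r-4}(\xi:\zeta)^2\le\delta^{r-2}|\zeta|^2.\qedhere
\]
\end{proof}

We treat the volume term and the boundary term together. Equip $M:=\Omega\cup\Gamma_b$ with the Lebesgue measure on $\Omega$ and the surface measure on $\Gamma_b$, and regard pairs such as $q=(B,\tau)$ as functions on $M$. Define
\[
Y:=L^2(\Omega)^{N\times N}\times L^2(\Gamma_b)^N,\qquad E:V_2\to Y,\quad Ev:=(Dv,v|_{\Gamma_b}).
\]
The trace theorem gives $c_E>0$ with $\|Ev\|_Y\le c_E\|v\|_{V_2}$. Let $S$ act pointwise, as $S^p$ on $\Omega$ and as $S^s$ on $\Gamma_b$. It maps $Y$ into $Y$, since $|S(\xi)|\le1+|\xi|$. The matrix $S^p(Dv)$ is symmetric, so \eqref{eq:long} becomes
\begin{equation}\label{eq:state}
\langle A_qv,\phi\rangle:=\mu_0(\nabla v,\nabla\phi)+(qS(Ev),E\phi)_Y=-(\rho g,\phi)\quad\text{for all }\phi\in V_2.
\end{equation}

To form two-sided difference quotients where $\tau$ vanishes, we allow slightly negative coefficients. For $\delta>0$, Lemma \ref{lem:S} shows that $S$ has the Lipschitz constant $L:=\max\{\delta^{p-2},\delta^{s-2}\}$, and we put $\eta:=\mu_0/(2Lc_E^2)$. For $\delta=0$, we put $\eta:=0$. In both cases,
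\[
U:=\{q\in L^\infty(M);\ q\ge-\eta\}.
\]
We call a pair $(w,\Sigma)\in V_2\times Y$ \emph{balanced} if
\begin{equation}\label{eq:balance}
\mu_0(\nabla w,\nabla\phi)+(\Sigma,E\phi)_Y=-(\rho g,\phi)\quad\text{for all }\phi\in V_2.
\end{equation}
Thus, $v$ solves \eqref{eq:state} exactly when $(v,qS(Ev))$ is balanced.

\begin{lemma}[Error estimate]\label{lem:error}
For every $q\in U$, equation \eqref{eq:state} has a unique solution $\Sol(q)\in V_2$. With $C:=2c_E/\mu_0$, every balanced pair $(w,\Sigma)$ satisfies
\begin{equation}\label{eq:error}
\|\Sol(q)-w\|_{V_2}\le C\,\|qS(Ew)-\Sigma\|_Y.
\end{equation}
\end{lemma}
\begin{proof}
Let $u,w\in V_2$. The function $(S(Eu)-S(Ew)):E(u-w)$ is nonnegative, and for $\delta>0$ it is at most $L|E(u-w)|^2$. By the choice of $\eta$,
\begin{equation}\label{eq:monotone}
\frac{\mu_0}{2}\|u-w\|_{V_2}^2\le\langle A_qu-A_qw,u-w\rangle.
\end{equation}
Hence, $A_q$ is strongly monotone. It is also hemicontinuous: $t\mapsto\langle A_q(u+tw),\phi\rangle$ is continuous by dominated convergence. The Browder--Minty theorem \cite[Theorem 26.A]{Zeidler} states that an operator from a real separable Hilbert space to its dual with these two properties is bijective. This defines $\Sol(q)$.

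For $u=\Sol(q)$, equations \eqref{eq:state} and \eqref{eq:balance} show that the right-hand side of \eqref{eq:monotone} equals $(\Sigma-qS(Ew),E(u-w))_Y$. The Cauchy--Schwarz inequality gives \eqref{eq:error}.
\end{proof}

We call $\Sol:U\to V_2$ the coefficient-to-state operator.

\section{Existence of a Tikhonov minimizer}\label{sec:existence}
Let $0<c_1<C_1$ and $C_2,\epsilon_1,\epsilon_2>0$. With $H:=H^1(\Omega)\times H^1(\Gamma_b)$, the admissible set is
\[
W:=\{(B,\tau)\in H;\ c_1\le B\le C_1,\ 0\le\tau\le C_2\}\subseteq U.
\]
Let $v_s\in L^2(\Gamma_a)^N$ be the measured velocity. Let $P$ be a bounded linear operator on $L^2(\Gamma_a)^N$, for instance the projection onto the tangential component on the observed part of the surface. For $q=(B,\tau)\in U\cap H$, the cost function is
\[
f(q):=\frac12\|P\Sol(q)-Pv_s\|_{L^2(\Gamma_a)}^2+\frac{\epsilon_1}{2}\|\nabla B\|_{L^2(\Omega)}^2+\frac{\epsilon_2}{2}\|\nabla\tau\|_{L^2(\Gamma_b)}^2.
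\]

\begin{theorem}\label{thm:existence}
Let $\mu_0>0$, $\delta\ge0$, $N\in\{2,3\}$, and $1<s\le p<2$. Then $f$ attains its minimum on $W$.
\end{theorem}
\begin{proof}
A minimizing sequence $(q_k)_k$ in $W$ is bounded in $H$, by the pointwise bounds and the two penalty terms. A subsequence converges to some $q$ weakly in $H$ and almost everywhere on $M$. For the latter, apply Rellich's theorem in $\Omega$ and in countably many coordinate balls covering $\Gamma_b$, and take a diagonal sequence. In particular, $q\in W$.

Let $v:=\Sol(q)$. Estimate \eqref{eq:error} for the coefficient $q_k$ and the balanced pair $(v,qS(Ev))$ reads
\[
\|\Sol(q_k)-v\|_{V_2}\le C\,\|(q_k-q)S(Ev)\|_Y.
\]
The function on the right tends to zero almost everywhere and is bounded by $\max\{C_1,C_2\}|S(Ev)|\in L^2(M)$. Dominated convergence gives $\Sol(q_k)\to v$ in $V_2$, so the first term of $f(q_k)$ converges to that of $f(q)$. The other two terms are weakly lower semicontinuous on $H$. Therefore, $f(q)\le\lim_kf(q_k)=\inf_Wf$.
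\end{proof}

\section{Gâteaux differentiability of the coefficient-to-state operator}\label{sec:gateaux}
From now on, $\delta>0$. Fix $q\in L^\infty(M)$ with $q\ge0$, for example $q\in W$, and let $v:=\Sol(q)$. Formal differentiation of \eqref{eq:state} in a direction $h=(h_1,h_2)$ leads to the problem of finding $z\in V_2$ with
\begin{equation}\label{eq:linear}
\Bil(z,\phi):=\mu_0(\nabla z,\nabla\phi)+(qS'(Ev)Ez,E\phi)_Y=-(hS(Ev),E\phi)_Y\quad\text{for all }\phi\in V_2.
\end{equation}
We solve it for all $h$ in
\[
X:=L^{2/(2-p)}(\Omega)\times L^{2/(2-s)}(\Gamma_b)\supseteq L^\infty(M).
\]

\begin{theorem}\label{thm:gateaux}
Let $\mu_0,\delta>0$, $N\in\{2,3\}$, $1<s\le p<2$, and $0\le q\in L^\infty(M)$. For every $h\in X$, equation \eqref{eq:linear} has a unique solution $z=:\Sol'(q)h$, and $\Sol'(q):X\to V_2$ is linear and bounded. For every $h\in L^\infty(M)$,
\[
\lim_{t\to0}\Big\|\frac{\Sol(q+th)-\Sol(q)}{t}-\Sol'(q)h\Big\|_{V_2}=0.
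\]
In particular, $\Sol:U\subseteq L^\infty(M)\to V_2$ is Gâteaux differentiable at every point of $W$.
\end{theorem}
\begin{proof}
(As in \cite[Theorem 12]{Wachsmuth}, we start from the linearized problem.) By Lemma \ref{lem:S}, the form $\Bil$ is bounded and symmetric, and $\Bil(z,z)\ge\mu_0\|z\|_{V_2}^2$. The same lemma and Hölder's inequality give
\begin{equation}\label{eq:holder}
\|hS(Ev)\|_Y\le\|h_1\|_{L^{2/(2-p)}(\Omega)}\|Dv\|_{L^2(\Omega)}^{p-1}+\|h_2\|_{L^{2/(2-s)}(\Gamma_b)}\|v\|_{L^2(\Gamma_b)}^{s-1}.
\end{equation}
The first claim now follows from the Lax--Milgram theorem.

Let $h\in L^\infty(M)$, and let $t\ne0$ satisfy $|t|\,\|h\|_{L^\infty(M)}\le\eta$, so that $q+th\in U$. Adding $t$ times \eqref{eq:linear} to \eqref{eq:state} shows that the pair
\begin{equation}\label{eq:pair}
w_t:=v+tz,\qquad \Sigma_t:=(q+th)S(Ev)+tqS'(Ev)Ez
\end{equation}
is balanced. We apply \eqref{eq:error} to this pair and the coefficient $q+th$, and divide by $|t|$:
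\[
\Big\|\frac{\Sol(q+th)-v}{t}-z\Big\|_{V_2}\le C\,\Big\|(q+th)\frac{S(Ev+tEz)-S(Ev)}{t}-qS'(Ev)Ez\Big\|_Y.
\]
As $t\to0$, the function on the right tends to zero almost everywhere, by the definition of $S'$. It is bounded by $L(2\|q\|_{L^\infty(M)}+\eta)|Ez|\in L^2(M)$. Dominated convergence completes the proof.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:gateaux} contains \cite[Theorem 4.7]{Schmidt}, where base points and directions are taken from $W\subseteq L^\infty(M)$. That paper uses the compact Sobolev embedding $H\hookrightarrow L^{2/(2-p)}(M)$. It holds for $N=2$, and for $N=3$ with $p<5/3$, if $\Gamma_b$ has a Lipschitz relative boundary. Since $s\le p$, it implies that $H\hookrightarrow X$ is compact. In that setting, $\Sol'(q)$ is therefore also a bounded operator on $H$.
\end{remark}

This completes the proofs of the two theorems of \cite{Schmidt}. The pair \eqref{eq:pair} also gives a stronger statement: Fréchet differentiability with respect to admissible variations. For linear scalar equations, a result of this type in Lebesgue norms is derived from higher integrability of the gradient in \cite[Lemma 2.12]{Alalabi}. We use compactness instead.

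\begin{corollary}\label{cor:frechet}
Let $\mu_0,\delta>0$, and assume that $H$ embeds compactly into $X$, as in Remark \ref{rem:compare}. Let $q\in W$. Then
\[
\|\Sol(\tilde q)-\Sol(q)-\Sol'(q)(\tilde q-q)\|_{V_2}=o(\|\tilde q-q\|_H)\quad\text{as }\tilde q\to q\text{ in }H,\ \tilde q\in W.
\]
\end{corollary}
\begin{proof}
Let $q_k=q+t_kh^k\in W$ with $\|h^k\|_H=1$ and $0<t_k\to0$. It suffices to prove the claim along a subsequence. We may thus assume that $h^k\to h$ in $X$ and $q_k\to q$ almost everywhere. Let $z:=\Sol'(q)h$. Estimate \eqref{eq:error} for the coefficient $q_k$ and the pair \eqref{eq:pair} with $t=t_k$ gives
\begin{align*}
\Big\|\frac{\Sol(q_k)-v}{t_k}-z\Big\|_{V_2}
&\le C\,\Big\|q_k\frac{S(Ev+t_kEz)-S(Ev)}{t_k}-qS'(Ev)Ez\Big\|_Y\\
&\quad+C\,\|(h^k-h)S(Ev)\|_Y.
\end{align*}
The first term tends to zero by dominated convergence, since $W$ is bounded in $L^\infty(M)$. The second tends to zero by \eqref{eq:holder}. Finally, $\Sol'(q)h^k\to z$ in $V_2$.
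\end{proof}

\section{Adjoint equation}\label{sec:adjoint}
The derivative of the cost function can be evaluated in all directions by solving one linear problem. This is the adjoint equation: find $\lambda\in V_2$ with
\begin{equation}\label{eq:adjoint}
\Bil(\lambda,\phi)=-(Pv-Pv_s,P\phi)_{\Gamma_a}\quad\text{for all }\phi\in V_2.
\end{equation}
In \cite[Section 5]{Schmidt}, the resulting formula is stated under additional assumptions of continuous Fréchet differentiability. They are not needed.

\begin{corollary}
Let $\mu_0,\delta>0$, $q=(B,\tau)\in W$, and $v=\Sol(q)$. Equation \eqref{eq:adjoint} has a unique solution $\lambda\in V_2$. For every $h=(h_1,h_2)\in H\cap L^\infty(M)$, the function $t\mapsto f(q+th)$ is differentiable at $0$ with derivative
\[
f'(q)h=(h_1S^p(Dv),D\lambda)+(h_2S^s(v),\lambda)_{\Gamma_b}+\epsilon_1(\nabla B,\nabla h_1)+\epsilon_2(\nabla\tau,\nabla h_2)_{\Gamma_b}.
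\]
If $q$ is a local minimizer of $f$ on $W$, then $f'(q)(\tilde q-q)\ge0$ for all $\tilde q\in W$.
\end{corollary}
\begin{proof}
The Lax--Milgram theorem gives $\lambda$. Let $z:=\Sol'(q)h$. By Theorem \ref{thm:gateaux} and the symmetry of $\Bil$, the first term of $f(q+th)$ has the derivative
\[
(Pv-Pv_s,Pz)_{\Gamma_a}=-\Bil(\lambda,z)=-\Bil(z,\lambda)=(hS(Ev),E\lambda)_Y
\]
at $t=0$. The penalty terms are quadratic in $t$. The last claim follows from the convexity of $W$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For $\mu_0>0$, estimate \eqref{eq:error} yields a Tikhonov minimizer if $\delta\ge0$, and the Gâteaux derivative of the coefficient-to-state operator if $\delta>0$. Neither proof takes a weak limit of velocities, stresses, or difference quotients. The constant in the estimate is proportional to $1/\mu_0$, so the argument does not address the case $\mu_0=0$, which was left open in \cite{Schmidt}.

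\end{document}
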